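\documentclass[12pt]{revtex4}

\usepackage{amsmath,amssymb}
\usepackage{algorithmicx, algpseudocode}
\usepackage{hyperref}

\begin{document}

\title{Geodesic acceleration and the large-damping limit: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Transtrum and Sethna showed that the Levenberg-Marquardt algorithm remains globally convergent when geodesic acceleration is added to its step. We give a short proof of their theorem. If the gradient stayed away from zero, the iterates would converge and the step, multiplied by the damping parameter, would tend to the negative gradient at the limit point. Both tests that the algorithm applies to a step are ratios from which this factor cancels, so one limit settles the two together. The proof needs no estimate of a Taylor remainder, no threshold for the step bound, and no subsequences. It also shows that the Lipschitz hypothesis can be omitted, and that for twice continuously differentiable residuals so can the bound on the second derivative.
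\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

A nonlinear least squares problem asks for parameters $\theta\in\mathbf{R}^N$ that minimize the cost
\begin{equation}
  C(\theta)=\frac12\,|r(\theta)|^2
\end{equation}
of a vector of residuals $r(\theta)\in\mathbf{R}^M$. If $J$ denotes the Jacobian of $r$, the gradient of the cost is $g=J^Tr$. The Levenberg-Marquardt algorithm\cite{Levenberg1944,Marquardt1963} proposes the step $v$ given by
\begin{equation}
  \label{eq:v}
  (J^TJ+\lambda)\,v=-g,
\end{equation}
where the damping $\lambda\geq0$ is adjusted to keep $|v|$ within a step bound $\Delta$, up to a fixed tolerance factor.

Geodesic acceleration, introduced by Transtrum, Machta and Sethna\cite{Transtrum2010,Transtrum2011} and since carried to higher orders\cite{Liu2026}, adds a correction that bends this step along the valleys of the cost. A proposed step must then pass two tests: the correction must not be too large relative to $v$, and the cost must fall by a fair fraction of the predicted amount. Failing either test reduces $\Delta$. Transtrum and Sethna\cite{Transtrum2012} proved that the resulting algorithm still produces arbitrarily small gradients. Their proof, the only one we know for this algorithm, adapts Theorem 4.5 of Nocedal and Wright\cite{Nocedal2006}. It estimates, separately for each test, how small $\Delta$ must be for the test to be passed.

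Here we replace those estimates by a single limit. Two classical ideas are involved. One is Marquardt's observation that a heavily damped step points along the negative gradient\cite{Marquardt1963}. The other is Powell's observation that a trust region method whose gradients stay away from zero travels only a finite distance\cite{Powell1975}. We derive the form of the first that we need (section \ref{sec:derivation}), prove the theorem (section \ref{sec:convergence}), and compare the argument with earlier ones (section \ref{sec:relation}). The proof uses no result from the references.

\section{Derivation}
\label{sec:derivation}

All norms are Euclidean norms or the induced matrix norms. As in reference\cite{Transtrum2012}, a fixed scaling matrix $D$ in the damping term is absorbed by the change of variables $\theta\mapsto D\theta$. The geodesic acceleration correction $w$ is given by
\begin{equation}
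  \label{eq:w}
  (J^TJ+\lambda)\,w=-\frac12J^Tr'',\qquad
  r''=K(v,v)=\sum_{\mu\nu}\frac{\partial^2r}{\partial\theta_\mu\partial\theta_\nu}\,v_\mu v_\nu,
\end{equation}
and the full step is $s=v+w$. Our $v$, $w$ and $s$ are called $\delta\theta_1$, $\delta\theta_2$ and $\delta\theta$ in reference\cite{Transtrum2012}.

We never need to solve Eqs.~(\ref{eq:v}) and (\ref{eq:w}). We use only what they say about $\lambda v$ and $\lambda w$:
\begin{equation}
  \label{eq:scaled}
  \lambda v=-g-J^TJv,\qquad |\lambda w|\leq\frac12\,|J^Tr''|.
\end{equation}
The first relation is Eq.~(\ref{eq:v}) rearranged. For the second, take the inner product of Eq.~(\ref{eq:w}) with $w$ and discard the nonnegative term $|Jw|^2$, which leaves $\lambda|w|^2\leq\frac12|w|\,|J^Tr''|$.

\section{Convergence}
\label{sec:convergence}

A subscript $k$ marks a quantity at iteration $k$. The Gauss-Newton model of the cost and the ratio of actual to predicted reduction are
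\begin{equation}
  \label{eq:rho}
  m_k(s)=\frac12\,|r_k+J_ks|^2,\qquad
  \rho_k=\frac{C(\theta_k)-C(\theta_k+s_k)}{m_k(0)-m_k(s_k)}.
\end{equation}
The following is the algorithm of reference\cite{Transtrum2012}, with its branches regrouped.

\textbf{Algorithm 1}

\begin{algorithmic}
\State Fix $\theta_0$, $\alpha>0$, and $0<\Delta_0<\hat\Delta$
\For{$k=0,1,2,\dots$}
  \State Choose $\lambda_k\geq0$, find $v_k$ and $w_k$ from Eqs.~(\ref{eq:v}) and (\ref{eq:w}), and put $s_k=v_k+w_k$
  \State Put $\theta_{k+1}=\theta_k+s_k$ if $|w_k|\leq\alpha|v_k|/2$ and $\rho_k>0$, and $\theta_{k+1}=\theta_k$ otherwise
  \If{$|w_k|>\alpha|v_k|/2$ or $\rho_k<1/4$}
    \State $\Delta_{k+1}=\Delta_k/4$
  \ElsIf{$\rho_k>3/4$ and $|v_k|=\Delta_k$}
    \State $\Delta_{k+1}=\min(2\Delta_k,\hat\Delta)$
  \Else
    \State $\Delta_{k+1}=\Delta_k$
  \EndIf
\EndFor
\end{algorithmic}

We say that iteration $k$ \emph{passes} if $|w_k|\leq\alpha|v_k|/2$ and $\rho_k\geq1/4$, and that it \emph{fails} otherwise. Throughout the run $0<\Delta_k\leq\hat\Delta$. A failure gives $\Delta_{k+1}=\Delta_k/4$, and a pass gives $\Delta_k\leq\Delta_{k+1}\leq2\Delta_k$. If some $g_k$ vanishes, the algorithm has reached a stationary point and there is nothing to prove, so we assume that $g_k\neq0$ for all $k$.

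We begin with the limit that decides both tests.

\textbf{Lemma 1}

Let $\theta_k\to\theta_*$, where $C$ is continuously differentiable near $\theta_*$ and $g_*=\nabla C(\theta_*)\neq0$. If the $J_k$ are bounded, $v_k\to0$, and $r_k''\to0$, then $|w_k|/|v_k|\to0$ and $\rho_k\to1$.

\textbf{Proof}

By Eq.~(\ref{eq:scaled}), $\lambda_kv_k\to-g_*$ and $\lambda_kw_k\to0$. In particular $\lambda_kv_k\neq0$ for large $k$, and
\[
  \frac{|w_k|}{|v_k|}=\frac{|\lambda_kw_k|}{|\lambda_kv_k|}\longrightarrow\frac{0}{|g_*|}=0.
\]
Thus $s_k\to0$, while $\lambda_ks_k\to-g_*$. For large $k$ the mean value theorem gives $C(\theta_k+s_k)-C(\theta_k)=\nabla C(\xi_k)^Ts_k$ with $\xi_k$ between $\theta_k$ and $\theta_k+s_k$. Since $\xi_k\to\theta_*$,
\begin{equation}
  \label{eq:rholimit}
  \rho_k=\frac{\nabla C(\xi_k)^T(\lambda_ks_k)}{\left(g_k+\frac12J_k^TJ_ks_k\right)^T(\lambda_ks_k)}
  \longrightarrow\frac{-|g_*|^2}{-|g_*|^2}=1.\qquad\square
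\end{equation}

For $R_0>0$, let $S(R_0)$ be the open set of points at distance less than $R_0$ from the level set $S=\{\theta:C(\theta)\leq C(\theta_0)\}$. The next statement is Theorem 1 of reference\cite{Transtrum2012}, except that the gradient need only be continuous, rather than Lipschitz, on $S(R_0)$.

\textbf{Theorem 1}

Let $C$ be continuously differentiable on $S(R_0)$. Assume that there are positive constants $\beta$, $\zeta$, $\kappa$ and $c_1$ such that, at every iteration of Algorithm 1,
\begin{itemize}
\item[(a)] $|J_k^TJ_k|\leq\beta$;
\item[(b)] $|v_k|\leq\zeta\Delta_k$;
\item[(c)] $|K_k(u,u)|\leq\kappa$ for all unit vectors $u$;
\item[(d)] $m_k(0)-m_k(s_k)\geq c_1|g_k|\min\left(\Delta_k,\,|g_k|/|J_k^TJ_k|\right)$.
\end{itemize}
Then $\liminf_{k\to\infty}|g_k|=0$.

\textbf{Proof}

If not, there is an $\epsilon>0$ with $|g_k|\geq\epsilon$ for all $k$. Since $\Delta_k\leq\hat\Delta$, hypotheses (a) and (d) give
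\[
  m_k(0)-m_k(s_k)\geq c\,\Delta_k,\qquad c=c_1\epsilon\min\bigl(1,\epsilon/(\beta\hat\Delta)\bigr)>0.
\]
Hence the cost never rises, and a pass lowers it by at least $c\Delta_k/4$. The positive quantity $\Phi_k=\Delta_k+7C(\theta_k)/c$ therefore satisfies
\begin{equation}
  \label{eq:potential}
  \Phi_k-\Phi_{k+1}\geq\frac34\Delta_k\qquad\textrm{for all }k.
\end{equation}
Indeed, a failure removes $\frac34\Delta_k$ from the first term of $\Phi_k$, while a pass adds at most $\Delta_k$ to the first term and removes at least $\frac74\Delta_k$ from the second. Summing Eq.~(\ref{eq:potential}) shows that $\sum_k\Delta_k<\infty$.

A step is taken only when $|w_k|\leq\alpha|v_k|/2$, so by (b), $|\theta_{k+1}-\theta_k|\leq(1+\alpha/2)\zeta\Delta_k$. The iterates thus converge to a point $\theta_*$. This point lies in the closure of $S$, hence in $S(R_0)$, and $|\nabla C(\theta_*)|\geq\epsilon$ by continuity. Moreover the $J_k$ are bounded by (a), $v_k\to0$ by (b), and $|r_k''|\leq\kappa|v_k|^2\to0$ by (c). By Lemma 1, every sufficiently late iteration passes. The positive sequence $\Delta_k$ is then eventually nondecreasing, which contradicts $\sum_k\Delta_k<\infty$. $\square$

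This completes the proof. We add two remarks on the hypotheses, both of which can be read off from it.

Hypothesis (c) served only to show that $r_k''\to0$, after we already knew that $\theta_k\to\theta_*$ and $v_k\to0$. If $r$ is twice continuously differentiable on $S(R_0)$, this follows from the continuity of $K$ at $\theta_*$, and (c) may be deleted. It may also be deleted if $r$ is just once continuously differentiable there and $r''$ is replaced by the finite difference of reference\cite{Transtrum2012b},
\[
  \frac2h\left(\frac{r(\theta+hv)-r(\theta)}{h}-Jv\right)
\]
with $h>0$ fixed, because this expression also tends to zero as $\theta\to\theta_*$ and $v\to0$.

Hypothesis (d) played no part in Lemma 1. It becomes unnecessary in the variant of Algorithm 1 in which $v_k$ minimizes $m_k$ over $|v|\leq\Delta_k$, with Lagrange multiplier $\lambda_k$, and the denominator of $\rho_k$ is $m_k(0)-m_k(v_k)$. To see this, put $t=\min(\Delta_k,|g_k|/|J_k^TJ_k|)$ and make the usual comparison of $v_k$ with the gradient step $-tg_k/|g_k|$:
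\[
  m_k(0)-m_k(v_k)\geq t|g_k|-\frac12t^2|J_k^TJ_k|\geq\frac12t|g_k|.
\]
This is (d) for the new denominator, with $c_1=1/2$. The limit in Eq.~(\ref{eq:rholimit}) is unchanged, since $\lambda_kv_k$ and $\lambda_ks_k$ both tend to $-g_*$, and the rest of the proof applies as written.

\section{Large-damping limit and relation to other proofs}
\label{sec:relation}

The proof of Transtrum and Sethna\cite{Transtrum2012} has three parts. For the acceleration test, it bounds $\lambda$ from below, then bounds $v$ in terms of $\lambda$ and the residuals, and then bounds $w$. For the reduction test, it estimates the error of the model by means of the Lipschitz constant and divides by the lower bound in (d). Finally, it combines the results into a threshold that is the minimum of three terms, deduces that $\Delta_k$ stays away from zero, and reaches separate contradictions according to whether $\rho_k\geq1/4$ finitely or infinitely often. In our proof the first two parts become the one limit of Lemma 1, and the third becomes the telescoping inequality (\ref{eq:potential}).

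Later streamlined treatments of trust region methods do not remove these steps. The general framework of Rieussec and Bastin\cite{Rieussec2026} retains the threshold, the lower bound on $\Delta_k$, and the two cases (their Theorems 2.2 and 3.2). The concise analyses of Curtis, Lubberts and Robinson\cite{Curtis2018} require a control of the step bound after successful iterations that Algorithm 1 does not impose. Either approach would also need an additional argument for the acceleration test.

The outline of our proof is older than these. Showing that the steps are summable, and then that the step bound must stop shrinking, goes back to Powell\cite{Powell1975}; see also Mor{\'e}'s survey\cite{More1983}. It is known from that line of work that ordinary trust region methods do not need a Lipschitz gradient. The device of adding a function of the step bound to the cost is borrowed from Chen, Menickelly and Scheinberg\cite{Chen2018}, who use the square of the bound in a stochastic setting.

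What we add is Lemma 1. Without it, Powell's outline would still call for an estimate of the correction and a separate comparison of the model error with the predicted reduction. Multiplying through by $\lambda$ removes both tasks, because each test becomes a quotient of two convergent sequences. The price is that we obtain no explicit value of $\Delta$ below which an iteration must pass. A bound on the number of iterations would require quantitative estimates like those of reference\cite{Transtrum2012}.

\section{Conclusion}
\label{sec:conclusion}

We have proved the convergence theorem for geodesic acceleration from one inequality and one limit. If the gradients stayed away from zero, the step bounds would be summable and the iterates would approach a nonstationary point. Near such a point the accelerated step is asymptotically a short gradient step, which passes both tests, so the step bounds could not tend to zero. Since smoothness is needed only near that one point, continuity can replace both the Lipschitz condition and the uniform bound on the second derivative.

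\end{document}
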